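# Look-ahead aggregation: The exact computational price of adaptive inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aggregation adapts to the unknown complexity of the truth, but it fits every candidate model, however simple the truth may be. Early stopping saves this work at the risk of missing a good model further along. We determine how much computation adaptation requires, measured by the number of entries of a well-conditioned $n\times D$ design that must be evaluated. If the oracle risk is $k/n$, the optimal cost of attaining the oracle inequality over a whole ladder of nested regression models is of exact order $n(k+\log^2D)$. For a $d$-dimensional grid of models it is $n(k+\log^{d+1}D)$, and we give the formula for general block structures. The term $nk$ is needed even when the best model is known, so adaptation along a ladder costs as much as $\log^2D$ extra parameters.

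The upper bounds rest on a look-ahead test that rules out a large model, without fitting it, at a cost logarithmic in its dimension. On a ladder, this test lets us stop early and still reproduce the full hierarchical or variational posterior in total variation. The lower bounds hold for all sequential randomized procedures. We also show that procedures which only fit models, on the full sample or on subsamples, pay a polynomial price.

**MSC2020:** Primary 62G08; secondary 62C10, 68Q17.

**Keywords:** Adaptive inference, early stopping, model aggregation, oracle inequality, query complexity, variational Bayes.

## 1. Introduction

### 1.1. Motivation and background

A statistician who knew that the best of $D$ nested regression models has dimension $k$ would evaluate $k$ features on $n$ observations. Model selection and aggregation attain the same risk, up to a constant, without this knowledge. However, they evaluate all $D$ features, and adaptation to rough signals requires $D$ to be nearly $n$. It is natural to ask whether the oracle's cost can be matched along with its risk.

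Ohn, Fan, Jun and Lin (2026) proposed *early-stopped aggregation* (ESA) for this purpose. ESA fits the models in order until an energy criterion increases, and aggregates those it has fitted. Its guarantee covers the ladder only up to the first step at which the risk fails to fall by a fixed factor. The authors leave two problems open: matching the guarantee of full aggregation, and treating multidimensional grids of models.

Earlier results suggest a large price. In a Gaussian sequence model, Blanchard, Hoffmann and Reiß (2018) prove that a rule which sees only the coefficients computed so far cannot adapt. A rule that also sees the residual norm adapts only when the oracle dimension is at least of order $\sqrt D$. Their fully adaptive hybrid method computes $O(k\vee\sqrt D\log D)$ coefficients. Agarwal, Bartlett and Duchi (2012) instead divide a fixed budget among nested models, and lose a logarithmic factor in effective sample size. Recent work develops stopping rules for particular algorithms (Hines and Hines, 2026; Jahn, Pillaud-Vivien and Schertzer, 2026; Wang, Chen and Wang, 2026) and rate-preserving subsampling of features (Balkus and Hejazi, 2026). To our knowledge, the least cost of a full oracle inequality has not been determined.

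Our starting point is that a large model is worth fitting only if it brings a large gain, and a large gain is cheap to detect. Adding $K$ features pays off only if the risk falls by about $K/n$. If $s$ of these features share that gain, each has squared correlation about $K/(sn)$ with the current residual. We should therefore find one by inspecting $K/s$ random features on $sn/K$ observations each. This takes $n$ entries, *whatever $K$ and $s$ are*. Trying all dyadic $s$ and $K$ suggests a total of $n\log^2D$. We prove that this order is both attainable and necessary.

### 1.2. Our contributions

**The exact price of adaptation.** Suppose that the candidate models are unions of blocks $B$ of features, and that the oracle risk is at most $k/n$. Our main result, Theorem 5.2, shows that the optimal cost of an oracle inequality is of order
$$
n\Big(k+\sum_B\log(2|B|)\Big).
$$
One procedure attains this order for all $k$, with no logarithmic loss in risk or cost. The features may be correlated, their covariance is unknown, and the linear model may be misspecified. The sum is of order $\log^2D$ for a ladder and $\log^{d+1}D$ for a $d$-dimensional grid. For regression with a well-conditioned design, this answers both questions of Ohn et al. (2026).

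**Reproducing full aggregation.** On a ladder we prove more than an oracle inequality. For any fixed data set satisfying a curvature condition, our stopped aggregate is within total variation $\delta$ of the full aggregate with probability at least $1-\delta$. This applies to variational Bayes, hierarchical Bayes and penalized exponential weights. The risk curve may have any shape.

**What makes the saving possible.** For a ladder, the cost of an adaptive procedure on pure noise depends on its access to the design as follows.

| Access to the design | Cost |
|---|---|
| Whole columns, as in fitting models on the full sample | $\Theta(nD)$ |
| Whole rows of blocks, as in fitting models on subsamples | $\Omega(n\sqrt D)$ |
| Single entries | $\Theta(n\log^2D)$ |
| Single entries, with no bound on collinearity | $\Omega(D^2)$ |

The first row shows that ESA cannot be repaired by changing its stopping criterion alone.

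### 1.3. Organization

Section 2 describes the setting and related methods. Section 3 introduces the look-ahead test and applies it to aggregation along a ladder. Section 4 treats multiple model indices. Section 5 gives the lower bounds and the main theorem, and Section 6 concludes. All proofs are in the supplement.

## 2. Preliminaries

### 2.1. Notation

We write $[k]=\{1,\dots,k\}$, $x_+=x\vee0$, and $\|\cdot\|$ for the Euclidean norm. For $S\subset[D]$, let $\Theta_S$ be the space of vectors supported on $S$, let $\theta_S$ be the projection of $\theta$ onto it, and put $\nabla_SF=(\nabla F)_S$. Total variation distance and Kullback–Leibler divergence are denoted by TV and KL. The symbols $\lesssim$ and $\asymp$ hide constants whose dependence is stated where they are used. Throughout, $n\ge3$.

### 2.2. Setup

The sample is $(X_i,Y_i)_{i\in[n]}$ with $X_i\in[-1,1]^D$. For a convex differentiable loss $\ell(\cdot,y)$, put
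$$
\ell_n(\theta)=\sum_{i=1}^n\ell(X_i^\top\theta,Y_i),\qquad F=\ell_n/n,\qquad \hat\theta_S\in\arg\min_{\Theta_S}F .
$$
A *procedure* sees the responses and reads entries $X_{ij}$ one at a time. Each choice may depend on everything read so far and on internal randomness. Its *cost* is the number of distinct entries read. Thus fitting $\Theta_S$ costs $n|S|$, and full aggregation costs $nD$.

Let $\mathcal B$ be a partition of $[D]$ into *blocks*, and let the models $S\in\mathcal M$ be nonempty unions of blocks. Define
$$
\Gamma=\sum_{B\in\mathcal B}\log(2|B|).
$$

**Definition 1.** The pair $(\mathcal M,\mathcal B)$ is *$\gamma$-regular* if $\sum_Be^{-|B|}\le\gamma$ and every block $B$ lies in a model of size at most $\gamma|B|$.

**Example 1 (Ladder).** Let $D=2^L$. Take the models $[2^a]$, $0\le a\le L$, and the blocks $I_0=\{1\}$ and $I_a=[2^a]\setminus[2^{a-1}]$. This pair is $2$-regular, and $\Gamma\asymp\log^2(2D)$. Rounding a dimension up to a power of two changes the oracle risk below by at most a factor of two.

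**Example 2 (Grid).** Index the features by $d$-tuples, as for a tensor product basis. For nonnegative integers with $a_1+\dots+a_d\le L$, take the model $\prod_r[2^{a_r}]$ and the block $\prod_rI_{a_r}$. Such grids are used to adapt to anisotropic smoothness. The pair is regular and $\Gamma\asymp\log^{d+1}(2D)$, with constants depending only on $d$.

For the statistical results, we use $\ell(u,y)=(y-u)^2/2$ and an i.i.d. sample from $P$. Put
$$
\Sigma=\mathbb E XX^\top,\qquad\theta^\star=\Sigma^{-1}\mathbb EXY,\qquad\varepsilon=Y-X^\top\theta^\star .
$$
Let $\mathcal P(\kappa)$ consist of the distributions with
$$
\kappa^{-1}I\preceq\Sigma\preceq\kappa I,\qquad \mathbb EY^2\le\kappa,\qquad \mathbb E[\varepsilon^2XX^\top]\preceq\kappa I,\qquad \mathbb Ee^{|\varepsilon|/\kappa}\le2 .
$$
The first condition holds, for instance, for a bounded orthonormal system and a design density bounded above and below. We do not assume $\mathbb E[\varepsilon\mid X]=0$. The excess risk and the oracle risk, both scaled by $n$, are
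$$
\mathcal L_n(\theta)=n(\theta-\theta^\star)^\top\Sigma(\theta-\theta^\star),\qquad
\mathcal E_n^*=\min_{S\in\mathcal M}\Big\{\min_{\Theta_S}\mathcal L_n+|S|\Big\}.
$$

**Definition 2.** A procedure with output $\hat\theta$ is *$A$-adaptive* if $\mathbb E\mathcal L_n(\hat\theta)\le A\mathcal E_n^*$ for every $P\in\mathcal P(\kappa)$.

### 2.3. Related statistical methodologies

#### 2.3.1. Full and early-stopped aggregation

Suppose that fitting the first $k$ features produces a distribution $Q_k$ and an energy $\mathrm{En}(k)$. Define
$$
Q^{\le m}=\frac{\sum_{k\le m}e^{-\mathrm{En}(k)}Q_k}{\sum_{k\le m}e^{-\mathrm{En}(k)}} .
$$
Full aggregation returns $Q^{\le D}$. If $Q_k$ is a variational posterior and $\mathrm{En}(k)$ its free energy, this is the adaptive variational posterior of Ohn and Lin (2024). An unrestricted variational family gives the hierarchical posterior. Point masses at $\hat\theta_{[k]}$, with penalized empirical risks as energies, give exponential weighting. ESA returns $Q^{\le m}$ for the first $m$ at which the energy increases.

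#### 2.3.2. Inference from sampled entries

Our cost is the attribute count used in learning with limited observation (Cesa-Bianchi, Shalev-Shwartz and Shamir, 2011; Hazan and Koren, 2012), where gradients are also estimated from sampled entries. Dicker (2014) and Kong and Valiant (2018) estimate the value of a model from fewer complete observations than are needed to fit it.

Trading the number of inspected items against the precision of each inspection goes back to Levin (1987), and underlies the precision sampling of Andoni, Krauthgamer and Onak (2011). Killed random walks are used for populations of coins by Chandrasekaran and Karp (2014), Jamieson, Haas and Recht (2016) and Lee and Valiant (2021). The last of these also amplifies weak coins by majority votes. Our test builds on these ideas.

## 3. Look-ahead aggregation along a ladder

Unless a distribution $P$ is mentioned, the data are fixed and probabilities refer only to internal randomness.

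**Assumption 1.** There are known constants $0<\mu\le\Lambda$ and $b>0$ such that:

1. $\nabla F$ is $\Lambda$-Lipschitz;
2. $F$ is $\mu$-strongly convex on a convex set $\mathcal K\supset\{F\le F(0)\}$;
3. $n^{-1}\sum_i|\ell'(X_i^\top\theta,Y_i)|\le b$ whenever $F(\theta)\le F(0)$.

For least squares, $\mu$ and $\Lambda$ bound the eigenvalues of $\hat\Sigma=n^{-1}\sum_iX_iX_i^\top$, one takes $\mathcal K=\mathbb R^D$, and any $b^2\ge n^{-1}\sum_iY_i^2$ works. The set $\mathcal K$ allows for losses, such as the logistic loss, whose curvature vanishes at infinity.

### 3.1. The look-ahead test

Let $\theta$ be a fitted parameter, so that $F(\theta)\le F(0)$ and the residuals $r_i=\ell'(X_i^\top\theta,Y_i)$ are known. At level $\alpha>0$, call a block $B$
$$
\textit{heavy}\ \text{ if }\ \|\nabla_BF(\theta)\|^2>\alpha|B|,\qquad
\textit{light}\ \text{ if }\ \|\nabla_BF(\theta)\|^2\le\alpha|B|/96 .
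$$

A *draw* from column $j$ picks row $i$ with probability $|r_i|/(nb)$ and returns a random sign with mean $\operatorname{sign}(r_i)X_{ij}$. With the remaining probability it returns a fair sign. A draw reads at most one entry and has mean $\nabla_jF(\theta)/b$. Since the data are fixed, repeated draws are independent, however strongly the features depend on each other.

> **Test $\mathrm{LOOK}(\theta,B,\alpha,\delta)$.**
>
> 1. Put $p=\alpha/b^2$. If $p\ge1$, *clear* $B$ and stop. Otherwise let $q$ be the largest odd integer not exceeding $1\vee(p|B|)^{-1}$, and put $\tau=qp/12$ and $m=\lceil8/\tau\rceil$.
> 2. A *probe* picks $j\in B$ uniformly and runs two independent walks from zero in lockstep. Each step is the majority of $q$ fresh draws from column $j$. The probe fails as soon as either walk returns to zero. It succeeds if both complete $m$ steps without returning.
> 3. Repeat independent probes. Let $Z_N$ count the successes among the first $N$. Clear $B$ and stop once $N\tau/2-Z_N\ge\log(1/\delta)$.

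The test need not terminate, and we always run it under a budget. Two walks are used because their joint survival probability measures the *squared* drift, while two fair walks survive $t$ steps with probability at most $1/t$.

**Proposition 1.** *Let $\delta\le1/2$. A heavy block is cleared with probability at most $\delta$. A light block is cleared almost surely, after an expected number of draws at most*
$$
C_0\,\frac{b^2}{\alpha}\log(2|B|)\log(1/\delta),
$$
*where $C_0$ is an absolute constant.*

At the statistically relevant level $\alpha\asymp1/n$, clearing a block thus costs $n\log(2|B|)$, whereas reading it costs $n|B|$.

### 3.2. Look-ahead aggregation of posteriors

We aggregate over all dimensions $k\in[D]$, use the blocks of Example 1, and write $\hat\theta_k=\hat\theta_{[k]}$.

**Assumption 2.** There are known $\lambda>0$ and $1\le h\le\bar h$ such that
$$
hk\le\mathrm{En}(k)-\lambda\ell_n(\hat\theta_k)\le\bar hk\qquad\text{for all }k\in[D].
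$$

A penalty proportional to the dimension satisfies this with $h=\bar h$.

**Example 3 (Variational Bayes).** Take the square loss, the priors $\Pi_k=N(0,I_k)$, and any variational family containing the isotropic Gaussians. Let $\mathrm{En}(k)$ be the minimum of $\lambda\int\ell_n\,dQ+\mathrm{KL}(Q,\Pi_k)$ over the family, attained at $Q_k$. If $\lambda n\mu\ge e^2$ and $b^2\ge n^{-1}\sum_iY_i^2$, Assumption 2 holds with
$$
h=\tfrac12\log(\lambda n\mu),\qquad\bar h=\tfrac12\{\log(\lambda n\Lambda)+1+b^2/\mu\}.
$$
For the lower bound, use $\mathrm{En}(k)\ge-\log\int e^{-\lambda\ell_n}d\Pi_k$, bound the prior density by $(2\pi)^{-k/2}$, and integrate. For the upper bound, take $Q=N(\hat\theta_k,(\lambda n\Lambda)^{-1}I_k)$ and use $\|\hat\theta_k\|^2\le b^2/\mu$.

> **Algorithm 1: Look-ahead aggregation.** The input is $\delta\in(0,1/2]$.
>
> 1. Put $\alpha=\mu h/(2\lambda n)$. Let $k_0$ be the least power of two that is at least $\{1+4C_0b^2\Gamma/(n\alpha)\}\log(4/\delta)$.
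> 2. For $i=0,1,\dots$, put $k=2^ik_0$. If $k\ge D$, go to step 3. Otherwise compute $\hat\theta_k$ and run $\mathrm{LOOK}(\hat\theta_k,B,\alpha,2^{-i-1}\delta)$ on the blocks outside $[k]$, with a total budget of $nk$ draws. If all are cleared, go to step 3.
> 3. Put $\hat m=D\wedge\lceil4\bar hk/h\rceil$ and return $Q^{\le\hat m}$.

### 3.3. Theoretical properties

#### 3.3.1. Not-too-early-stopped property

**Theorem 3.1.** *Under Assumptions 1 and 2, with probability at least $1-\delta$,*
$$
\mathrm{TV}(Q^{\le\hat m},Q^{\le D})\le\delta .
$$

#### 3.3.2. Not-too-late-stopped property

Let $k^\circ$ be the smallest minimizer of $\lambda\ell_n(\hat\theta_k)+c_*hk$ over $[D]$, where $c_*=\mu/(768\Lambda)$. Exhaustive search would select this dimension if its penalty were reduced by a constant factor.

**Theorem 3.2.** *Under Assumptions 1 and 2, Algorithm 1 satisfies*
$$
\mathbb E\,\mathrm{cost}\le28\,(\bar h/h)\,n\,(k^\circ\vee k_0).
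$$

#### 3.3.3. Adaptive variational Bayes at the oracle cost

For $P\in\mathcal P(\kappa)$, we run our algorithms with $\mu=1/(2\kappa)$, $\Lambda=2\kappa$ and $b^2=8\kappa$. If $\sum_iY_i^2>nb^2$, we return zero without reading anything.

**Corollary 3.3.** *Let $P\in\mathcal P(\kappa)$ and $D\le n/(16\kappa\log n)$. Apply Algorithm 1 to Example 3 with fixed $\lambda$ and $\delta=1/n$. For all sufficiently large $n$,*
$$
\mathbb E\,\mathrm{TV}(Q^{\le\hat m},Q^{\le D})\lesssim\frac1n,\qquad
\mathbb E\,\mathrm{cost}\lesssim n\Big[\min_{k\in[D]}\Big\{k+\frac{n}{\log n}\sum_{j>k}\theta_j^{\star2}\Big\}+\log^2n\Big].
$$
*The constants and the threshold for $n$ depend only on $\kappa$ and $\lambda$.*

Every contraction result for the full posterior therefore transfers to the stopped one. If $\sum_jj^{2\beta}\theta_j^{\star2}\le1$ for an unknown $\beta>0$, the cost is $O(n(n/\log n)^{1/(2\beta+1)})$. No upper bound on $\beta$ and no self-similarity condition is needed.

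## 4. Frequentist estimation with multiple model indices

A grid has many models of each size. Fitting all models of dimension at most $k$ in Example 2 already involves about $k\log^{d-1}k$ features. To avoid this loss, we let the test decide which blocks to fit.

### 4.1. Look-ahead selection of blocks

> **Algorithm 2.** The input is a final level $\alpha>0$.
>
> 1. Put $\rho=\mu/(2\Lambda)$ and $\alpha_t=\alpha(1-\rho/2)^{t-T}$, where $T\ge0$ is the least integer for which $\alpha_0\ge b^2$. Set $V_0=\emptyset$ and $\theta_0=0$.
> 2. For $t=0,\dots,T-1$, run $\mathrm{LOOK}(\theta_t,B,\alpha_t,1/2)$ on each block outside $V_t$, with a budget of $n|B|$ draws. Read every uncleared block in full, and add it to $V_t$ if it is heavy. Call the resulting set $V_{t+1}$, and put $\theta_{t+1}=\hat\theta_{V_{t+1}}$.
> 3. Return $\theta_T$.

This is a forward greedy method. Its analysis uses the descent argument of Shalev-Shwartz, Srebro and Zhang (2010). As in Zhang (2011), a finer accounting is needed to avoid a logarithmic factor in the number of selected features.

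### 4.2. Oracle inequality and cost

For $a>0$, define the excess score
$$
\nu_a(\theta)=\sum_{B\in\mathcal B}\big(\|\nabla_BF(\theta)\|^2-a|B|\big)_+ .
$$

**Theorem 4.1.** *Under Assumption 1, there are $\eta,C>0$, depending only on $\mu$ and $\Lambda$, with the following property. Let $S$ be any union of blocks, let $\theta^\circ\in\Theta_S\cap\mathcal K$, and put $R=|S|+\nu_{\eta\alpha}(\theta^\circ)/\alpha$. Then*
$$
\mathbb E\|\theta_T-\theta^\circ\|^2\le C\alpha R,\qquad
\mathbb E\,\mathrm{cost}\le C\Big(nR+\frac{b^2\Gamma}{\alpha}\Big).
$$

**Corollary 4.2.** *Let $(\mathcal M,\mathcal B)$ be $\gamma$-regular, $P\in\mathcal P(\kappa)$ and $D\le n/(16\kappa\log n)$. Run Algorithm 2 with $\alpha=32\kappa/(\eta n)$, and let $\hat\theta$ be the projection of its output onto the ball of radius $\kappa$. Put*
$$
\mathcal I_n=1+\sum_B\min\{|B|,\,n\|\theta_B^\star\|^2\}.
$$
*Then, with constants depending only on $\kappa$ and $\gamma$,*
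$$
\mathbb E\mathcal L_n(\hat\theta)\lesssim\mathcal I_n\lesssim\mathcal E_n^*,\qquad
\mathbb E\,\mathrm{cost}\lesssim n(\mathcal I_n+\Gamma).
$$

The estimator thus competes with all unions of blocks, including those outside $\mathcal M$.

## 5. The price of adaptation

### 5.1. Lower bounds

For $\|g\|\le1/2$, define $P_g$ as follows. The response $Y$ is a fair sign, and $X_j=YW_j$. The signs $W_j$ are independent of each other and of $Y$, with means $g_j$. Lemma C.1 shows that $P_g\in\mathcal P(\kappa_0)$ for an absolute constant $\kappa_0$, and that $\theta^\star$ has the same support as $g$. Under $P_0$, the response is pure noise.

**Theorem 5.1.** *Let $A\ge1$ and $\max_B|B|\le n/(1536A)$. Suppose that a procedure satisfies*
$$
\mathbb E_g\|\hat\theta-\theta^\star\|^2\le A|B|/n\qquad\text{for all }B\in\mathcal B\text{ and }g\in\Theta_B\text{ with }\|g\|\le1/2. \tag{5.1}
$$
*Then the following hold with an absolute constant $c>0$.*

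1. *$\mathbb E_0\,\mathrm{cost}\ge cn\Gamma/A$.*
2. *For every block $B$, some $g\in\Theta_B$ with $\|g\|\le 1/2$ has $\mathbb E_g\,\mathrm{cost}\ge cn|B|/A$.*
3. *If the procedure reads only whole columns, then $\mathbb E_0\,\mathrm{cost}\ge7nD/8$.*
4. *If it reads only whole rows $(X_{ij})_{j\in B}$ of blocks, then $\mathbb E_0\,\mathrm{cost}\ge(cn/A)\sum_B\sqrt{|B|}$.*

Part 2 uses (5.1) for a single block, so it also applies to a procedure that is told the best model. Part 3 is the counterpart of Proposition 2.1 of Blanchard et al. (2018). The main work is in part 1, where we must show that the same entries cannot serve many sparsity levels at once.

### 5.2. The exact price

**Theorem 5.2 (Main theorem).** *Let $\kappa\ge\kappa_0$, and let $(\mathcal M,\mathcal B)$ be $\gamma$-regular. There is $A_0=A_0(\kappa,\gamma)$ such that, for each $A\ge A_0$, there are $c,C>0$ depending only on $(\kappa,\gamma,A)$ with the following property. If $D\le cn/\log n$, then for every $k\in\{\gamma|B|:B\in\mathcal B\}$,*
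$$
c\,n(k+\Gamma)\ \le\ \inf_{A\text{-adaptive}}\ \ \sup_{P\in\mathcal P(\kappa):\ \mathcal E_n^*\le k}\mathbb E\,\mathrm{cost}\ \le\ C\,n(k+\Gamma).
$$
*The procedure of Corollary 4.2 attains the upper bound for all $k$ simultaneously.*

In Examples 1 and 2, these values of $k$ cover every dyadic scale. The optimal costs are therefore
$$
n(k+\log^2D)\quad\text{for a ladder},\qquad n(k+\log^{d+1}D)\quad\text{for a $d$-dimensional grid}.
$$
In general, adaptation costs only a constant factor exactly when $k\gtrsim\Gamma$.

### 5.3. Necessity of a condition on the design

**Proposition 2.** *Let $2\le D\le n$. Suppose that a procedure satisfies $\mathbb E\mathcal L_n(\hat\theta)\le n/32$ for every distribution on $[-1,1]^{D+1}$ with invertible $\Sigma$. Then its expected cost is at least $D^2/2$ for one such distribution with $\theta^\star=0$.*

On a ladder with $D\le n/(32A)$, the hypothesis follows from an oracle inequality with constant $A$ over this class. Hence, if $D\asymp n$ and collinearity is unrestricted, full aggregation cannot be improved by more than a constant factor.

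## 6. Conclusion and future work

We have determined, up to constants, the number of design entries needed for adaptive regression over ladders, grids and other regular block structures. Early stopping can keep the full oracle inequality if it also inspects a few entries of the models it skips.

The results have limits. They concern linear predictors with bounded features, known curvature bounds and, in the statistical statements, $D\lesssim n/\log n$. We count feature evaluations, so the lower bounds do not restrict algorithms that exploit a fast transform for a special basis. The constants have not been optimized. For grids, we obtain an oracle inequality but do not reproduce the full posterior.

Proposition 2 rules out an extension to arbitrary ladders. It remains open which nonlinear families, such as mixtures or neural networks, admit a cheap look-ahead. The sharp dependence of the price on the condition number is also open.

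---

# Supplement to "Look-ahead aggregation: The exact computational price of adaptive inference"

## Appendix A. Proofs for Section 3

### A.1. Lemmas

**Lemma A.1.** *Let $M_t$ be a sum of $t\ge1$ independent signs with mean $v$, and put $u_t=\mathbb P(M_1\ne0,\dots,M_t\ne0)$. Then $v^2\le u_t^2\le v^2+1/t$.*

*Proof.* By the ballot theorem, the conditional probability of this event given $M_t$ is $|M_t|/t$. Thus $u_t=\mathbb E|M_t|/t$. Now use $(\mathbb EM_t)^2\le(\mathbb E|M_t|)^2\le\mathbb EM_t^2\le t^2v^2+t$. ∎

**Lemma A.2.** *For odd $q$, let $v(g)$ be the mean of the majority of $q$ independent signs with mean $g$. Then*
$$
\tfrac1{12}\min\{1,qg^2\}\le v(g)^2\le qg^2 .
$$

*Proof.* By symmetry, take $g\ge0$. Differentiating the binomial sum gives $v'(g)=a_q(1-g^2)^{(q-1)/2}$, where $a_q=\mathbb E|M_q|$ for fair signs. Since $\mathbb EM_q^2=q$ and $\mathbb EM_q^4\le3q^2$, Hölder's inequality gives $\sqrt{q/3}\le a_q\le\sqrt q$. The upper bound follows.

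For $g\le q^{-1/2}$, Bernoulli's inequality gives $(1-g^2)^{(q-1)/2}\ge1/2$, so $v(g)\ge g\sqrt{q/12}$. Monotonicity handles larger $g$. ∎

**Lemma A.3.** *Let $P\in\mathcal P(\kappa)$, $\sum_Be^{-|B|}\le\gamma$ and $D\le n/(16\kappa\log n)$. Define*
$$
G=\Big\{\Sigma/2\preceq\hat\Sigma\preceq2\Sigma,\ \ \sum_iY_i^2\le8\kappa n\Big\}.
$$
*On $G$, Assumption 1 holds with $\mu=1/(2\kappa)$, $\Lambda=2\kappa$, $b^2=8\kappa$ and $\mathcal K=\mathbb R^D$. Moreover, for every $S\subset[D]$,*
$$
\mathbb P(G^c)\lesssim\frac1n,\qquad
\mathbb E\big[\mathbb 1_G\,\nu_{32\kappa/n}(\theta^\star_S)\big]\lesssim\frac1n+\|\theta^\star_{S^c}\|^2,
$$
*with constants depending only on $\kappa$ and $\gamma$.*

*Proof.* The first assertion is immediate.

We use the matrix Chernoff inequality (Tropp, 2012). For $n$ i.i.d. positive semidefinite $D\times D$ matrices with mean $I$ and norm at most $r$, their average has an eigenvalue outside $[1/2,2]$ with probability at most $2De^{-n/(8r)}$. Apply it to $\Sigma^{-1/2}X_iX_i^\top\Sigma^{-1/2}$ with $r=\kappa D$. The first condition in $G$ then fails with probability at most $2/n$.

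We have $\mathbb E\varepsilon^2\le\kappa$ and $\mathbb E\varepsilon^4\lesssim1$. By Chebyshev's inequality, $\sum_i\varepsilon_i^2\le2\kappa n$ except with probability $O(1/n)$. When both events hold,
$$
\sum_iY_i^2\le4n\,\theta^{\star\top}\Sigma\theta^\star+2\sum_i\varepsilon_i^2\le8\kappa n .
$$
This bounds $\mathbb P(G^c)$.

Next we use Theorem 4 of Adamczak (2008). Let $\xi_i$ be independent centered random vectors, $Z=\|\sum_i\xi_i\|$ and $\sigma^2=\sup_{\|u\|=1}\sum_i\mathbb E(u^\top\xi_i)^2$. Then, for an absolute constant $C$,
$$
\mathbb P(Z\ge2\mathbb EZ+t)\le e^{-t^2/(4\sigma^2)}+3\exp\Big(-\frac{t}{C\,\|\max_i\|\xi_i\|\,\|_{\psi_1}}\Big).
$$
Take $\xi_i=\varepsilon_i(X_i)_B$, which is centered by the normal equations, and call the resulting norm $Z_B$. Here $\sigma^2\le n\kappa$, $\mathbb EZ_B\le\sqrt{n\kappa|B|}$, and the $\psi_1$ norm is $O(\sqrt{|B|}\log n)$. For $x\ge16\kappa|B|$, the choice $t=\sqrt{nx}/2$ gives
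$$
\mathbb P(Z_B^2>nx)\le e^{-x/(16\kappa)}+3\exp\big(-c\sqrt{nx/|B|}/\log n\big)
$$
with $c=c(\kappa)>0$. Integrating over $x$ yields
$$
\mathbb E(Z_B^2/n-16\kappa|B|)_+\lesssim e^{-|B|}+|B|/n .
$$
The sum over blocks is $O(1)$.

Finally, $\nabla F(\theta^\star_S)=-n^{-1}\sum_i\varepsilon_iX_i-\hat\Sigma\theta^\star_{S^c}$. Hence, on $G$,
$$
\nu_{32\kappa/n}(\theta^\star_S)\le\frac2n\sum_B(Z_B^2/n-16\kappa|B|)_++8\kappa^2\|\theta^\star_{S^c}\|^2 .
$$
Taking expectations finishes the proof. ∎

### A.2. Proof of Proposition 1

Put $g_j=\nabla_jF(\theta)/b\in[-1,1]$. If $p\ge1$, no block is heavy and no draw is made. So assume $p<1$.

The largest odd integer not exceeding $x\ge1$ is at least $x/3$. Therefore $1/(3|B|)\le qp\le1$, and $m\le288|B|+1$. Let
$$
\bar v=|B|^{-1}\sum_{j\in B}v(g_j)^2 .
$$
By Lemma A.1, a probe succeeds with probability between $\bar v$ and $\bar v+1/m$.

*Heavy block.* If $q=1$, then $\bar v>p\ge\tau$. If $q>1$, then $qp\le1/|B|$, and Lemma A.2 gives
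$$
\bar v\ge\frac1{12|B|}\min\Big\{1,\ q\sum_{j\in B}g_j^2\Big\}\ge\frac{qp}{12}=\tau .
$$
The success indicator $\xi$ of a probe therefore satisfies
$$
\mathbb Ee^{-\xi}\le1-(1-e^{-1})\tau\le e^{-\tau/2}.
$$
Thus $\exp(N\tau/2-Z_N)$ is a nonnegative supermartingale starting at one. It ever reaches $1/\delta$ with probability at most $\delta$.

*Light block.* Now $\bar v\le qp/96=\tau/8$, so a probe succeeds with probability at most $\tau/4$. The process $N\tau/2-Z_N$ has drift at least $\tau/4$ and increments at most one. By optional stopping, the expected number of probes is at most $4(1+\log(1/\delta))/\tau$.

By Lemma A.1, the expected number of draws in one probe is at most
$$
2q\Big\{1+\sum_{t=1}^{m-1}\Big(\bar v+\frac1t\Big)\Big\}\le2q(4+\log m).
$$
Wald's identity and $q/\tau=12b^2/\alpha$ give the claim. ∎

### A.3. Proof of Theorem 3.1

At a given stage, the set of heavy blocks is determined by the data. If it is nonempty, the tests can all succeed only by clearing its first member. By Proposition 1, the probability that this happens at some stage is at most $\sum_i2^{-i-1}\delta=\delta$.

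Work outside this event, and let $k$ be the final dimension in step 2. We may assume $\hat m<D$. Then no block is heavy at $\hat\theta_k$.

For $K>k$, the blocks meeting $[K]$ have total size at most $2K$. Strong convexity gives
$$
\lambda\{\ell_n(\hat\theta_k)-\ell_n(\hat\theta_K)\}\le\frac{\lambda n}{2\mu}\|\nabla_{[K]}F(\hat\theta_k)\|^2\le\frac{\lambda n\alpha K}{\mu}=\frac{hK}2 .
$$
For $K>\hat m\ge4\bar hk/h$, Assumption 2 now yields
$$
\mathrm{En}(K)-\mathrm{En}(k)\ge hK/2-\bar hk\ge hK/4 .
$$
The total variation distance is at most the weight that $Q^{\le D}$ gives to the omitted models. This weight is at most
$$
\sum_{K>\hat m}e^{-hK/4}\le\frac4he^{-h\hat m/4}\le4e^{-k_0}\le\delta .\qquad∎
$$

### A.4. Proof of Theorem 3.2

Consider a stage with $k^\circ\le k<D$, and a block $B=[K]\setminus[K/2]$ outside $[k]$. A gradient step on $B$, followed by the definition of $k^\circ$, gives
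$$
\|\nabla_BF(\hat\theta_k)\|^2\le2\Lambda\{F(\hat\theta_k)-F(\hat\theta_K)\}\le2\Lambda\{F(\hat\theta_{k^\circ})-F(\hat\theta_K)\}\le\frac{2\Lambda c_*hK}{\lambda n}=\frac{\alpha|B|}{96}.
$$
So every tested block is light.

Since $\log(2^{i+1}/\delta)\le2^i\log(4/\delta)$, Proposition 1 and the choice of $k_0$ show that the tests at stage $i$ need at most $nk/4$ draws in expectation. By Markov's inequality, the stage exhausts its budget with conditional probability at most $1/4$.

Let $k'\le2(k^\circ\vee k_0)$ be the first stage dimension that is at least $k^\circ$, and let $\hat k$ be the final one. Then
$$
\mathbb E\hat k\le k'\sum_{l\ge0}2^l4^{-l}=2k'.
$$
All tests together use at most $2n\hat k$ draws. All fits together read at most $n\hat m\le5(\bar h/h)n\hat k$ entries. Combining these bounds proves the theorem. ∎

### A.5. Proof of Corollary 3.3

On $G$, both assumptions hold for large $n$, with $h\asymp\bar h\asymp\log n$ and $k_0\lesssim\log^2n$. Theorem 3.1 bounds the expected total variation distance by $2/n+\mathbb P(G^c)$. The event $G^c$ contributes at most $nD\,\mathbb P(G^c)\lesssim n$ to the expected cost. By Theorem 3.2, it remains to bound $\mathbb E[\mathbb 1_Gk^\circ]$.

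Fix $k\in[D]$, and put $\theta^\circ=\theta^\star_{[k]}$ and $a=32\kappa/n$. On $G\cap\{k^\circ>2k\}$,
$$
\frac{c_*hk^\circ}2\le\lambda n\{F(\hat\theta_k)-F(\hat\theta_{k^\circ})\}\le\lambda n\{F(\theta^\circ)-F(\hat\theta_{k^\circ})\}\le\frac{\lambda n}{2\mu}\{2ak^\circ+\nu_a(\theta^\circ)\}.
$$
The last step uses strong convexity as in Section A.3. For large $n$, we have $\lambda na/\mu\le c_*h/4$. Thus, on $G$,
$$
k^\circ\lesssim k+n\nu_a(\theta^\circ)/h .
$$
Apply Lemma A.3 and minimize over $k$. ∎

## Appendix B. Proofs for Section 4

### B.1. Proof of Theorem 4.1

Write
$$
\Phi_t=F(\theta_t)-F(\theta^\circ),\qquad d_t=\|\theta_t-\theta^\circ\|^2,\qquad\nu=\nu_{\eta\alpha}(\theta^\circ).
$$
In round $t$, "heavy" and "light" refer to $(\theta_t,\alpha_t)$. We repeatedly use $\nabla_{V_t}F(\theta_t)=0$ and
$$
\sum_{t=0}^T\alpha_t^{-1}\le\frac2{\rho\alpha}. \tag{B.1}
$$

*Step 1: A recursion for the loss.* Let $G_t$ be the sum of $\|\nabla_BF(\theta_t)\|^2$ over the heavy blocks. Define the nonrandom quantity
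$$
s_t=\sum_{B\subset S}\Big(\sqrt{\alpha_t|B|}\,\|\theta_B^\circ\|-\frac\mu2\|\theta_B^\circ\|^2\Big)_+ .
$$
Strong convexity at $\theta_t$ gives
$$
\Phi_t\le\sum_{B\subset S\setminus V_t}\Big\{\|\nabla_BF(\theta_t)\|\,\|\theta_B^\circ\|-\frac\mu2\|\theta_B^\circ\|^2\Big\}\le\frac{G_t}{2\mu}+s_t . \tag{B.2}
$$
Since $\alpha_0\ge b^2$, we have $G_0=0$, and so $\Phi_0\le s_0$.

Given the past, each heavy block is added with probability at least $1/2$. Refitting does at least as well as a gradient step on the added blocks. The conditional expected decrease of $F$ is therefore at least $G_t/(4\Lambda)$. By (B.2),
$$
\mathbb E\Phi_{t+1}\le(1-\rho)\mathbb E\Phi_t+\rho s_t .
$$
Put $f_t=(\mathbb E\Phi_t)_+/\alpha_t$. Since $1-\rho\le(1-\rho/2)^2$ and $\rho\le1/2$, we obtain $f_{t+1}\le(1-\rho/2)f_t+s_t/\alpha_t$. Summing gives
$$
\sum_{t=0}^Tf_t\le\frac4\rho\sum_{t=0}^T\frac{s_t}{\alpha_t}.
$$

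*Step 2: Each block contributes in proportion to its size.* Fix $B\subset S$ and put $x_t=\|\theta_B^\circ\|/\sqrt{\alpha_t|B|}$. This block contributes $|B|(x_t-\mu x_t^2/2)_+$ to $s_t/\alpha_t$, which vanishes when $x_t>2/\mu$.

Since $x_t\le(1-\rho/4)x_{t+1}$, the values $x_t\le2/\mu$ sum to at most $8/(\mu\rho)$. Hence
$$
\sum_{t=0}^Tf_t\le\frac{32|S|}{\mu\rho^2}. \tag{B.3}
$$

*Step 3: Few blocks fail to be light.* Let $N_t$ be the total size of the blocks that are not light in round $t$, and put $N=\sum_{t<T}N_t$. Only heavy blocks are added, so $|V_t|\le N$ for every $t$.

The vector $\theta_t-\theta^\circ$ is supported on $U=V_t\cup S$. Strong convexity at $\theta^\circ$ gives
$$
\Phi_t\ge\frac\mu2d_t-\|\nabla_UF(\theta^\circ)\|\sqrt{d_t}\ge\frac\mu4d_t-\frac1\mu\|\nabla_UF(\theta^\circ)\|^2 .
$$
By the definition of $\nu$,
$$
d_t\le\frac4\mu\Phi_t+\frac4{\mu^2}\{\eta\alpha(|S|+N)+\nu\}. \tag{B.4}
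$$

Now sum the inequality
$$
\|\nabla_BF(\theta_t)\|^2\le2\|\nabla_BF(\theta_t)-\nabla_BF(\theta^\circ)\|^2+2\|\nabla_BF(\theta^\circ)\|^2
$$
over the blocks that are not light. This gives $\alpha_tN_t/96\le2\Lambda^2d_t+2\eta\alpha N_t+2\nu$. For $\eta\le1/384$, it follows that
$$
N_t\le384(\Lambda^2d_t+\nu)/\alpha_t .
$$
Insert (B.4), take expectations, and sum using (B.1) and (B.3). For a constant $C_1$ depending only on $\mu$ and $\Lambda$,
$$
\mathbb EN\le C_1R+C_1\eta\,\mathbb EN .
$$
As $N\le TD$ is finite, choosing also $\eta\le1/(2C_1)$ gives $\mathbb EN\le2C_1R$. Then (B.4) at $t=T$, together with (B.3), gives $\mathbb Ed_T\le C\alpha R$.

*Step 4: Cost.* In any round, a block that is not light costs at most $2n|B|$. Such blocks cost at most $2nN$ in total.

A light block is read in full only after its test has used $n|B|$ draws. Its cost is therefore at most twice the number of draws. By Proposition 1, this has conditional expectation at most $2C_0b^2\log(2|B|)/\alpha_t$. Summing over blocks and applying (B.1) bounds the expected cost of the light blocks by $4C_0b^2\Gamma/(\rho\alpha)$. Refitting needs no new entries. ∎

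### B.2. Proof of Corollary 4.2

Let $S$ be the union of the blocks with $n\|\theta_B^\star\|^2\ge|B|$, and put $\theta^\circ=\theta^\star_S$. Then $\mathcal I_n=1+|S|+n\|\theta^\star_{S^c}\|^2$. Lemma A.3 gives $\mathbb E[\mathbb 1_GR]\lesssim\mathcal I_n$.

Since $\|\theta^\star\|^2\le\kappa\,\mathbb EY^2\le\kappa^2$, the projection does not increase the distance to $\theta^\star$. Applying Theorem 4.1 conditionally on the data gives both bounds on $G$.

On $G^c$, the loss $\mathcal L_n(\hat\theta)$ is at most $4\kappa^3n$ and the cost is at most $nD$. This event thus contributes $O(1)$ to the risk and $O(n)$ to the cost.

Finally, $\min_{\Theta_{S'}}\mathcal L_n\ge n\|\theta^\star_{S'^c}\|^2/\kappa$ for every $S'\in\mathcal M$, and $\mathcal E_n^*\ge1$. Hence $\mathcal I_n\le(1+\kappa)\mathcal E_n^*$. ∎

## Appendix C. Proofs for Section 5

### C.1. Lemmas

**Lemma C.1.** *Under $P_g$, we have $\frac34I\preceq\Sigma\preceq\frac54I$, and $\theta_j^\star=c_jg_j$ with $c_j\in[3/4,4/3]$. Moreover, $P_g\in\mathcal P(\kappa_0)$ for an absolute constant $\kappa_0$.*

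*Proof.* Put $\Delta=\operatorname{diag}(1-g_j^2)$. Then $\Sigma=\Delta+gg^\top$ and $\mathbb EXY=g$, so
$$
\theta^\star=\frac{\Delta^{-1}g}{1+g^\top\Delta^{-1}g}.
$$
The first two claims follow from $\|g\|^2\le1/4$.

For a unit vector $u$, the variable $u^\top W$ has mean at most $1/2$ in absolute value and is sub-Gaussian with an absolute constant. The same kind of tail bound therefore holds for $u^\top X$ and for $\varepsilon=Y(1-W^\top\theta^\star)$. Cauchy–Schwarz bounds $\mathbb E[\varepsilon^2(u^\top X)^2]$, which proves the last claim. ∎

Because the responses are known, reading $X_{ij}$ is equivalent to reading $W_{ij}$. From now on, $P_g$ also denotes the law of the procedure's full transcript. Its likelihood ratio is
$$
\frac{dP_g}{dP_0}=\prod_{(i,j)\text{ read}}(1+g_jW_{ij}). \tag{C.1}
$$
Let $N_j$ be the number of entries read from column $j$. Let $L_j(w)$ be the product of $1+wW_{ij}$ over those entries.

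The next lemma bounds the information that one column carries about all sparsity levels together.

**Lemma C.2.** *Let $a>0$ and $w_p=\sqrt{a/p}$. Let $p$ range over any finite subset of $\{2^{-1},2^{-2},\dots\}$ on which $w_p\le1/2$. Then every procedure satisfies*
$$
\sum_p\mathbb E_0\big[-\log\{1-p+pL_j(w_p)\}\big]\le2320\,a\,\mathbb E_0N_j .
$$

*Proof.* Write $N=N_j$. For $t\le N$, let $M_t$ be the sum of the first $t$ signs read from the column, and put
$$
H_t=t+\max_{u\le t}M_u^2 .
$$
Under $P_0$, the running sum is a martingale in the filtration of the whole procedure, whose horizon is at most $nD$. Its final second moment is $\mathbb E_0N$. Doob's inequality gives $\mathbb E_0H_N\le5\mathbb E_0N$.

Fix $p$ and put $w=w_p$. Let $\mathrm{LR}_t$ be the product of the first $t$ factors of $L_j(w)$, so that
$$
\log \mathrm{LR}_t=M_t\operatorname{artanh}w+\tfrac t2\log(1-w^2).
$$
Let $\sigma$ be the first $t$ with $w^2H_t>1$, or $\infty$ if there is none. For $t<\sigma$,
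$$
|\log\mathrm{LR}_t|\le2w|M_t|+w^2t\le3w\sqrt{H_t}\le3 .
$$
Hence $|\mathrm{LR}_t-1|\le20w\sqrt{H_t}$ for $t<\sigma$. If $\sigma$ is finite, then $\mathrm{LR}_\sigma\le\frac32e^3\le31$.

Define
$$
\Psi_p=-\log\{1+p(\mathrm{LR}_N-1)\}+p(\mathrm{LR}_{N\wedge\sigma}-1).
$$
The second term has mean zero by optional stopping. So it suffices to bound $\sum_p\mathbb E_0\Psi_p$. There are two cases.

- If $N<\sigma$, use $x-\log(1+x)\le x^2$ for $x\ge-1/2$. This gives $\Psi_p\le400p^2w^2H_N=400\,p\,aH_N$.
- If $N\ge\sigma$, then $p<aH_N$ and $\Psi_p\le-\log(1-p)+30p\le32p$.

The values of $p$ sum to at most one, and those below $aH_N$ sum to at most $2aH_N$. Therefore $\sum_p\Psi_p\le464\,aH_N$. Taking expectations proves the lemma. ∎

### C.2. Proof of Theorem 5.1

Fix a block $B$. Put $K=|B|$ and $a=256A/n$, so that $aK\le1/6$. Consider the test
$$
\phi=\mathbb 1\{\|\hat\theta\|^2>16AK/n\}.
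$$
By (5.1) and Markov's inequality, $P_0(\phi=1)\le1/16$.

Suppose that $g\in\Theta_B$ and $aK/2\le\|g\|^2\le1/4$. Lemma C.1 gives $\|\theta^\star\|^2\ge72AK/n$. Thus $\phi=0$ implies $\|\hat\theta-\theta^\star\|^2\ge16AK/n$, and so
$$
P_g(\phi=0)\le1/16. \tag{C.2}
$$

*Part 3.* Take $g=\sqrt{aK}\,e_j$ with $j\in B$. By (C.1), $P_g$ and $P_0$ agree on $\{N_j=0\}$. Hence
$$
P_0(N_j=0)\le P_0(\phi=1)+P_g(\phi=0)\le1/8 .
$$
Every column is therefore touched with probability at least $7/8$, which proves part 3.

*Part 1.* For the same $g$, Pinsker's inequality and the chain rule give
$$
1\le\mathrm{KL}(P_0,P_g)=-\tfrac12\log(1-aK)\,\mathbb E_0N_j\le aK\,\mathbb E_0N_j .
$$
Summing over $j\in B$ yields
$$
\sum_{j\in B}\mathbb E_0N_j\ge1/a. \tag{C.3}
$$

Now suppose $K\ge128$, and let $J=\lfloor\log_2(K/64)\rfloor$. For $p\in\{2^{-1},\dots,2^{-J}\}$, draw the coordinates $g_j$, $j\in B$, independently, equal to $w_p=\sqrt{a/p}$ with probability $p$ and to zero otherwise. Here $w_p^2\le aK/64<1/4$, so the product law $P_g$ and formula (C.1) make sense for every outcome. Let $\bar P_p$ be the resulting mixture.

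Since $pK\ge64$, Chebyshev's inequality shows that $aK/2\le\|g\|^2\le3aK/2\le1/4$ with probability at least $15/16$. By (C.2), $\bar P_p(\phi=0)\le1/8$. Hence $\mathrm{TV}(P_0,\bar P_p)\ge13/16$, and $\mathrm{KL}(P_0,\bar P_p)\ge1$.

By (C.1) and the independence of the coordinates of $g$,
$$
\frac{d\bar P_p}{dP_0}=\prod_{j\in B}\{1-p+pL_j(w_p)\}.
$$
Lemma C.2 therefore gives
$$
J\le\sum_p\mathrm{KL}(P_0,\bar P_p)\le2320\,a\sum_{j\in B}\mathbb E_0N_j .
$$
Together with (C.3), this shows that $\sum_{j\in B}\mathbb E_0N_j\ge(cn/A)\log(2K)$ for every block. All these expectations are under the same law $P_0$, so they can be summed over blocks.

*Part 2.* Let $g=\sqrt a\,\omega$ with $\omega$ uniform on $\{-1,1\}^B$. By Lemma C.1, a sign error $\hat\theta_j\omega_j\le0$ contributes at least $9a/16=144A/n$ to the squared error. By (5.1), the probability of a sign error, averaged over $\omega$ and $j$, is at most $1/144$.

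Let $g^{(j)}$ be $g$ with coordinate $j$ negated. The average of $\mathrm{TV}(P_g,P_{g^{(j)}})$ is then at least $71/72$. By the inequalities of Pinsker and Jensen, the average KL divergence is at least one. On the other hand,
$$
\mathrm{KL}(P_g,P_{g^{(j)}})=\sqrt a\,\log\frac{1+\sqrt a}{1-\sqrt a}\;\mathbb E_gN_j\le3a\,\mathbb E_gN_j .
$$
The expected cost, averaged over $\omega$, is thus at least $K/(3a)$.

*Part 4.* Use the same prior as in part 2, and let $t=\lfloor1/(a\sqrt K)\rfloor$. For $t$ independent rows $W_{i,B}$, the chi-square divergence of the mixture from the null satisfies
$$
1+\chi^2=\Big\{\frac{(1+a)^t+(1-a)^t}{2}\Big\}^K\le\cosh(ta)^K\le e^{1/2}.
$$
Their total variation distance is therefore at most $1/2$.

Consider the event that the procedure reads at most $t$ rows of $B$ and has $\phi=0$. It can be simulated from $t$ such rows and from randomness whose law does not depend on $g$. By (C.2), its probability under $P_0$ is at most $1/16+1/2$. So, with probability at least $3/8$, the procedure reads at least $(t+1)K\ge\sqrt K/a$ entries of $B$. Sum over blocks. ∎

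### C.3. Proof of Theorem 5.2

Corollary 4.2 gives $A_0\ge1$ and the upper bound.

For the lower bound, let the procedure be $A$-adaptive. If $g\in\Theta_B$ and $\|g\|\le1/2$, regularity and Lemma C.1 give $\mathcal E_n^*\le\gamma|B|$ under $P_g$. Hence (5.1) holds with $4A\gamma/3$ in place of $A$. The restriction on block sizes in Theorem 5.1 holds once $c$ is small enough.

Let $k=\gamma|B|$. Both $P_0$ and the distribution from part 2 of Theorem 5.1 have $\mathcal E_n^*\le k$. Their expected costs are at least constant multiples of $n\Gamma$ and $nk$, respectively. The larger of the two gives the claim. ∎

### C.4. Proof of Proposition 2

Let $U$ be uniform on $[-1,1]^{D-1}$, and let $Y$ and $Z$ be fair signs, jointly independent of $U$. Draw one vector $z$ uniformly from $[-1/D,1/D]^{D-1}$, common to all observations. For $0<\zeta\le1/D$, put
$$
X=(U,\ z^\top U+\zeta Z)\in[-1,1]^D .
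$$
Under hypothesis $0$, $Z$ is independent of $Y$. Under hypothesis $1$, $Z=Y$. Let $\mathbb P_0$ and $\mathbb P_1$ be the corresponding laws, averaged over $z$.

For every $z$, the matrix $\Sigma$ is invertible. Under hypothesis $0$, we have $\theta^\star=0$ and $\mathcal L_n(\theta)\ge n(\zeta\theta_D)^2$. Under hypothesis $1$, $Y$ is a linear function of $X$ and $\mathcal L_n(\theta)\ge n(1-\zeta\theta_D)^2$. The test $\phi=\mathbb 1\{\zeta\hat\theta_D>1/2\}$ thus errs with probability at most $1/8$ under each hypothesis.

Fix a set $\Omega$ of fewer than $D^2$ entries. It contains at most $D-1$ complete rows. We claim that, at $\zeta=0$, the vector $X_\Omega$ has a Lebesgue density. Its coordinates fall into three groups.

1. The $U$-entries in $\Omega$ have a density.
2. Given these entries, the last entries of the complete rows form a linear image of $z$. The map is almost surely surjective, so they have a density.
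3. Given also $z$, whose coordinates are almost surely nonzero, each remaining last entry involves a uniform variable outside $\Omega$. These entries are independent across rows and have densities.

This proves the claim. At $\zeta=0$, the vector $X_\Omega$ is also independent of all the signs. For $\zeta>0$, given the signs, it is translated by a vector of size $O(\zeta)$. Translation is continuous in $L^1$. Hence the total variation distance between the laws of $((Y_i)_i,X_\Omega)$ under $\mathbb P_0$ and $\mathbb P_1$ tends to zero as $\zeta\to0$.

The event that the procedure reads exactly $\Omega$ and has $\phi=0$ is determined by the responses, $X_\Omega$ and the internal randomness. There are finitely many sets $\Omega$. So, for small $\zeta$,
$$
\mathbb P_0(\mathrm{cost}<D^2,\ \phi=0)\le\mathbb P_1(\phi=0)+\tfrac14\le\tfrac38 .
$$
It follows that $\mathbb P_0(\mathrm{cost}\ge D^2)\ge1/2$. Some value of $z$ therefore has expected cost at least $D^2/2$ under hypothesis $0$. ∎
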